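# A Square-Root Threshold for Estimating the Structural Distribution of a Log-Linear Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a contingency table with $n=2^d$ cells and $N$ observations. The auxiliary information is a known log-linear model with $k\to\infty$ parameters and interactions of bounded order. We assume that the structural distribution has no atom at zero and that the normalized expected frequencies have a bounded moment of some order above one. We prove that a consistent estimator of the structural distribution then exists if and only if $N/\sqrt k\to\infty$. The threshold is the same for every such model, although the parameters cannot be estimated consistently when $N=o(k)$. An example shows that $N/\sqrt k\to\infty$ need not suffice once the order tends to infinity, however slowly.

*Keywords*: structural distribution, log-linear model, Ising model, sparsity rate, lower bound, square function.

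## 1. Introduction

Suppose that $N$ independent observations fall into a set $\Omega$ of $n$ cells, so that the counts are

$$\mathbf y\sim Multinomial_n(N,\mathbf p),\qquad \mathbf p=(p(x),\,x\in\Omega).$$

Write the expected frequencies as $\tau\lambda(x)$, where $\tau=N/n$ is the sparsity rate and $\lambda=n\mathbf p$. The *structural distribution* $G$ is the weak limit, as $n\to\infty$, of

$$G_n:=\frac1n\sum_{x\in\Omega}\delta_{\lambda(x)}$$

(Khmaladze 1988; Klaassen and Mnatsakanov 2000). If nothing is known about $\mathbf p$, estimating $G_n$ to a small fixed accuracy takes a sample size of order $n/\log n$ (Valiant and Valiant 2011).

**Auxiliary information** Smoothness of the cell probabilities can be exploited by grouping (van Es, Klaassen, and Mnatsakanov 2003). Radavičius (2020) showed that auxiliary information permits consistency for very sparse data. He splits the cells into blocks and describes each block by a parameter. His assumption (P4) requires these parameters to be estimated consistently on average, and the estimates are then substituted into a formula for $G$. In both of his examples the number of observations per parameter tends to infinity.

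We ask how much sparser the data can be if one gives up estimating the parameters. We answer this for log-linear models. They include the palindromic Ising models (Marchetti and Wermuth 2017), which Radavičius mentions among his motivating examples.

**Log-linear models** For an Ising model with $k$ parameters, the minimax total variation risk of estimating $\mathbf p$ is of order $\min(1,\sqrt{k/N})$ (Devroye, Mehrabian, and Reddad 2020). Substitution therefore gives a consistent estimator of $G$ when $N/k\to\infty$. Bhattacharyya, Gayen, Meel, and Vinodchandran (2020) also begin by learning the model when they estimate distances between structured distributions.

Testing a simple hypothesis can be cheaper. For Ising models, see Daskalakis, Dikkala, and Kamath (2019). Sample sizes of square-root order suffice for testing balanced Bayesian networks with a known graph (Canonne, Diakonikolas, Kane, and Stewart 2016) and for detecting truncation by a polynomial inequality (De, Li, Nadimpalli, and Servedio 2024). Canonne *et al.* also note that their statistic approximates the distance of a product distribution from the uniform one up to a constant factor. These square-root results rest on a quadratic statistic, which does not determine $G$.

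We show that, under assumptions (L) below, the whole structural distribution can be estimated as soon as $N/\sqrt k\to\infty$. This holds in every binary log-linear model of bounded order, and in none of them can the condition be weakened. To our knowledge, the positive result is new even for Ising models. Section 2 contains the model, the theorems and examples. Section 3 contains the proofs.

## 2. Structural distribution estimator and lower bounds

Let $\Omega=\{-1,1\}^d$. For a function $g$ on $\Omega$, denote its average over the cells by $\langle g\rangle$ and put $\|g\|_q=\langle|g|^q\rangle^{1/q}$. Thus $\langle\lambda\rangle=1$. For $S\subset\{1,\dots,d\}$ let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=\langle g\chi_S\rangle$.

A *model* is a known family $\mathcal E=\mathcal E(n)$ of $k$ nonempty subsets of $\{1,\dots,d\}$. Its *order* is the largest size of these subsets. Set

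$$\mathcal E_0:=\mathcal E\cup\{\emptyset\},\qquad V:=\operatorname{span}\{\chi_S,\ S\in\mathcal E_0\}.$$

The Lévy–Prokhorov distance is denoted by $\Pi$.

**Assumptions (L):**

(L1) The function $f:=\log\lambda$ belongs to $V$.

(L2) $G_n$ converges weakly to a distribution $G$ with $G(\{0\})=0$.

(L3) $\sup_n\int u^a\,dG_n(u)<\infty$ for some $a>1$.

The parameter of the model is $\theta=(\hat f(S),\,S\in\mathcal E)\in\mathbf R^k$. An estimator $\widehat G_n$ is *consistent under* (L) if $\Pi(\widehat G_n,G)\to0$ in probability for every sequence $\lambda(n)$ satisfying (L).

**Theorem 1.** *If the order is bounded and $N/\sqrt k\to\infty$, there is an estimator that is consistent under* (L).

*Moreover, for all $r$, $a>1$, $M\ge1$ and $\varepsilon>0$ there is a constant $C=C(r,a,M,\varepsilon)$ with the following property. For every $d$, every model of order at most $r$ and every $N\ge C\sqrt k$, some estimator satisfies $\mathbb P\{\Pi(\widehat G_n,G_n)>\varepsilon\}\le\varepsilon$ whenever*

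$$f\in V,\qquad \|f\|_2\le M,\qquad\|\lambda\|_a\le M.\tag{1}$$

**Theorem 2.** *Take any sequence of models, of any orders, with $k\to\infty$.*

(i) *If $\liminf N/\sqrt k<\infty$, no estimator is consistent under* (L).

(ii) *If $N=o(k)$, then for every estimator $\hat\theta$ there is a sequence satisfying* (L) *for which $\mathbb P\{|\hat\theta-\theta|\le1/2\}\to0$. Here $|\cdot|$ is the Euclidean norm.*

For bounded order, the critical sparsity rate is therefore $\tau=\sqrt k/n$, whatever the pattern of interactions. The bound on the order cannot be removed.

**Theorem 3.** *Let $r=r(n)\to\infty$ with $r=O(\log d)$. Let $\mathcal E$ consist of the nonempty sets having at most one element outside $\{1,\dots,r-1\}$. If*

$$N\le 2^{(1/2-\delta)(r-1)}\sqrt k$$

*for some $\delta>0$, then no estimator is consistent under* (L).

Here $k=2^{r-1}(d-r+2)-1$. Taking $r\sim c\log_2d$ with $c$ large, we obtain for every $\beta<1$ a model of order $O(\log k)$ in which $k^\beta$ observations are too few.

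**Remark.** Assumption (L2) excludes structural distributions with an atom at zero, in particular the degenerate limit $\delta_0$. We do not know whether this restriction or (L3) can be dropped from Theorem 1. The constant $C$ comes from qualitative approximation arguments, and we do not claim that the estimator is practical.

**Examples:**

(a) *Palindromic Ising model.* Let $\mathcal E$ consist of all pairs. Consistency under (L) is possible exactly when $N/\log n\to\infty$, whereas $\theta$ cannot be estimated if $N=o(\log^2n)$.

By (L3), $\max_xp(x)=O(n^{1/a-1})$. At these sample sizes, therefore, all counts are 0 or 1 with probability tending to one. An estimator that ignores the cell labels receives no information.

The possible limits form an infinite-dimensional family. Let $Z_1,Z_2,\dots$ be standardized sums of the coordinates over disjoint groups whose number and sizes grow. For any summable $c_j\ge0$, the tables $\lambda\propto\exp(-\sum_jc_jZ_j^2)$ satisfy (L). Their limit is obtained by replacing the $Z_j$ with independent standard normal variables.

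(b) *All interactions up to a fixed order $r$.* The condition becomes $N/d^{r/2}\to\infty$. The total variation distance of $\mathbf p$ from the uniform distribution equals $\int(1-u)_+\,dG_n(u)$. Under (1) it can thus be estimated to any fixed additive error from $O(d^{r/2})$ observations.

For $r=6$, the tables $\lambda\propto\exp(-Z_1^6)$ satisfy (L), but the limit law of $f$ is not determined by its moments (Berg 1988). Hence the method of moments applied to $f$ does not by itself give Theorem 1. Lemmas 2 and 3 overcome this difficulty.

## 3. Proofs

Let $P_V$ be the orthogonal projection onto $V$. Put $m:=P_V\lambda$ and $m_S:=\hat m(S)$. If $X$ has distribution $\mathbf p$, then $m_S=\mathbb E\chi_S(X)$ for $S\in\mathcal E_0$. We approximate the Laplace transform of $G_n$ by polynomials in $m$ and estimate these polynomials without bias. This general scheme goes back to Lepski, Nemirovski, and Spokoiny (1999).

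We use Bonami's inequality (O'Donnell 2014, Theorem 9.21): if $g$ has degree at most $r$, then

$$\|g\|_q\le(q-1)^{r/2}\|g\|_2,\qquad q\ge2.\tag{2}$$

For a model of order at most $r$, duality gives, for every function $h$,

$$\|P_Vh\|_2\le(b-1)^{-r/2}\|h\|_b,\qquad1<b\le2.\tag{3}$$

No constant below depends on $d$ or on $\mathcal E$, except through $r$.

Let $A$ be a positive integer. A map $R$ from $V$ to functions on $\Omega$ is called *regular with bound $A$* if

$$R(m)=\sum_{j=0}^A\ \sum_{S_1,\dots,S_j\in\mathcal E_0}c(S_1,\dots,S_j)\prod_{i=1}^jm_{S_i}\chi_{S_i},\qquad|c|\le A,\tag{4}$$

where the coefficients $c$ do not depend on $m$. Multilinear estimators like those in the next lemma were used for covariance spectra by Kong and Valiant (2017). Inequality (2) is applied to a quadratic statistic by De *et al.* (2024).

**Lemma 1.** *Let the order be at most $r$, let $R$ be regular with bound $A$, and let $N\ge A\sqrt k$. Then $\langle R(m)\rangle$ has an unbiased estimator whose variance is at most $C(r,a,M,A)\sqrt k/N$ whenever $\|\lambda\|_a\le M$.*

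*Proof.* We may use the ordered sample $X_1,\dots,X_N$, since averaging over its orderings gives a function of $\mathbf y$ with the same mean and no larger variance. Form $A$ disjoint batches of size $\lfloor N/A\rfloor$. Let $m_S+e^{(i)}_S$ be the mean of $\chi_S$ over batch $i$.

For $v\in V$, Hölder's inequality and (2) give

$$\operatorname{Var}v(X)\le\langle\lambda v^2\rangle\le M\|v\|^2_{2a/(a-1)}\le C\|v\|_2^2.$$

Thus the vectors $e^{(i)}$ are independent and centered, and their covariance matrices have operator norm at most $C/N$.

It suffices to treat the term of degree $j$ in (4). With $\triangle$ denoting symmetric difference, an unbiased estimator of its average is

$$T=\sum_{S_1\triangle\cdots\triangle S_j=\emptyset}c(S_1,\dots,S_j)\prod_{i=1}^j\big(m_{S_i}+e^{(i)}_{S_i}\big).$$

Expanding the product yields

$$T-\mathbb ET=\sum_{\emptyset\ne I\subset\{1,\dots,j\}}\ \sum_{S_I}w_I(S_I)\prod_{i\in I}e^{(i)}_{S_i},\qquad S_I=(S_i)_{i\in I},$$

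with nonrandom $w_I$. Terms with different $I$ are uncorrelated. The covariance matrix of $\bigotimes_{i\in I}e^{(i)}$ has norm at most $(C/N)^{|I|}$. Hence

$$\operatorname{Var}T\le\sum_{I\ne\emptyset}(C/N)^{|I|}\sum_{S_I}w_I(S_I)^2.\tag{5}$$

Fix $I$ and let $l=|I|$. Put

$$h=\Big(\sum_{S\in\mathcal E_0}|m_S|\chi_S\Big)^{j-l},\qquad u=\sum_{S\in\mathcal E_0}\chi_S.$$

Then $|w_I(S_I)|\le A\,\hat h(\triangle_{i\in I}S_i)$. By (3), $\|m\|_2\le C$, and so $\|h\|_2\le C$ by (2). The number of tuples $S_I$ with a given symmetric difference $U$ is

$$\langle u^l\chi_U\rangle\le\|u\|_l^l\le Ck^{l/2},$$

again by (2). Parseval's identity now gives

$$\sum_{S_I}w_I(S_I)^2\le Ck^{l/2}\sum_U\hat h(U)^2\le Ck^{l/2}.$$

Substitute this into (5) and use $\sqrt k/N\le1$. □

Write $S<T$ if every element of $S$ is smaller than every element of $T$. This holds vacuously if either set is empty. For $g$ of degree at most $r$, define the *iterated square functions*

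$$W_j(g):=\sum_{|T|=j}g_T^2,\qquad g_T:=\sum_{S:\,S<T}\hat g(S\cup T)\chi_S.$$

Then $W_0=g^2$ and $W_{r+1}=0$. Each $W_j$ is controlled by the next one. The proof is the exponential martingale argument for Hilbert spaces (cf. Pinelis 1994).

**Lemma 2.** *For $0\le j\le r$, $q\ge2$ and real $t$,*

$$\|W_j^{1/2}\|_q\le(q-1)^{r/2}\|g\|_2,\tag{6}$$

$$\big\langle\cosh(tW_j^{1/2})\exp(-t^2W_{j+1}/2)\big\rangle\le\cosh(t\|g\|_2).\tag{7}$$

*Proof.* Each coefficient of $g$ enters at most one $g_T$ with $|T|=j$. Hence $\sum_{|T|=j}\|g_T\|_2^2\le\|g\|_2^2$. The triangle inequality in $L^{q/2}$ and (2) give (6).

Grouping the nonempty sets $S$ by their largest element, we get

$$g_T=\hat g(T)+\sum_{i:\,\{i\}<T}x_i\,g_{\{i\}\cup T}.$$

So the vector $(g_T)_{|T|=j}$ is the last term $F_d$ of a sequence $F_i=F_{i-1}+x_iv_i$, where $F_0$ is constant and $v_i$ depends only on $x_1,\dots,x_{i-1}$. Moreover,

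$$|F_0|\le\|g\|_2,\qquad|F_d|^2=W_j,\qquad\sum_i|v_i|^2=W_{j+1}.$$

The function $s\mapsto\cosh\sqrt s$ is convex. For vectors $u,v$ of given lengths, $\cosh|u+v|+\cosh|u-v|$ is therefore largest when they are parallel. Thus

$$\tfrac12\big(\cosh|u+v|+\cosh|u-v|\big)\le\cosh|u|\cosh|v|\le e^{|v|^2/2}\cosh|u|.$$

It follows that $\cosh(t|F_i|)\exp(-\frac{t^2}2\sum_{l\le i}|v_l|^2)$ is a supermartingale under the uniform distribution on $\Omega$. This proves (7). □

For a polynomial $Q$ in $r+1$ variables, write

$$Q[g]:=Q\big(g,W_1(g),\dots,W_r(g)\big).$$

Functions of a low-degree polynomial are often handled by a decomposition adapted to that polynomial (De and Servedio 2014), or by cut-offs built from its successive derivatives (Kane 2011). We borrow the idea of successive cut-offs. What we need, however, is a single $Q$ that works for all $g$.

**Lemma 3.** *Let $\psi:\mathbf R\to\mathbf R$ be bounded and continuous, and let $r$, $B$ and $\delta>0$ be given. There is a polynomial $Q$ such that $\|\psi(g)-Q[g]\|_2\le\delta$ for all $d$ and all $g$ of degree at most $r$ with $\|g\|_2\le B$.*

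*Proof.* For a continuous function $\Phi$ on $\mathbf R\times[0,\infty)^r$ and $2\le q<\infty$, put

$$[\Phi]_q:=\sup_{d,g}\big\|\Phi(g,W_1,\dots,W_r)\big\|_q,$$

with $g$ as in the statement. By (6), these seminorms are finite on polynomials. Let $\mathcal A$ be the set of those $\Phi$ that can be approximated by polynomials in each seminorm. It is closed under convergence in all the seminorms, and by Hölder's inequality it is an algebra.

Put $Y_0=g$ and $Y_j=W_j^{1/2}$ for $j\ge1$. We prove by downward induction on $j$ that $\varphi(Y_j)\in\mathcal A$ for every bounded continuous $\varphi$. This is trivial for $j=r+1$, and the case $j=0$ implies the lemma.

Assume the claim for $j+1$. For $w>0$, take a continuous $\kappa:[0,\infty)\to[0,1]$ equal to 1 on $[0,w]$ and to 0 on $[w+1,\infty)$. Then $\kappa(Y_{j+1})\in\mathcal A$. By (7), for every $s>0$,

$$\big\langle\mathbf 1(Y_{j+1}\le w+1)\,e^{s|Y_j|}\big\rangle\le2e^{s^2(w+1)^2/2}\cosh(sB).\tag{8}$$

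The Taylor polynomial of $\cos(tY_j)$ of degree $l$ is a polynomial in $W_j$, and its error is at most $2^{-l}e^{2|tY_j|}$. By (8), this error multiplied by $\kappa(Y_{j+1})$ tends to zero in every seminorm as $l\to\infty$. Hence $\kappa(Y_{j+1})\cos(tY_j)\in\mathcal A$.

By (6) and Chebyshev's inequality, $[1-\kappa(Y_{j+1})]_q\le(B/w)^{2/q}$. Letting $w\to\infty$ gives $\cos(tY_j)\in\mathcal A$. For $j=0$ the same argument gives $\sin(tY_0)\in\mathcal A$.

Finally, let $\varphi$ be bounded and continuous. If $j\ge1$, we may take it to be even. By Fejér's theorem there is a trigonometric polynomial of period $4w$ that is bounded by $\sup|\varphi|$, lies within $1/w$ of $\varphi$ on $[-w,w]$, and is even if $\varphi$ is. The proportion of cells with $|Y_j|>w$ is at most $B^2/w^2$. Letting $w\to\infty$ shows that $\varphi(Y_j)\in\mathcal A$. □

We next record the operations that preserve regularity. In each case the new bound depends only on the old bounds and on the scalars used.

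- Scalar constants and the identity map are regular. So are linear combinations and pointwise products of regular maps.
- If $R$ is regular, so is $P_VR$. The projection only deletes those terms of (4) for which $S_1\triangle\cdots\triangle S_j\notin\mathcal E_0$.
- If $R$ is regular with values in $V$, then $W_j(R)$ is regular. Indeed, $W_j(g)$ is the sum of $\hat g(S)\hat g(S')\chi_S\chi_{S'}$ over the pairs $S,S'$ of size at least $j$ that have the same $j$ largest elements. So $W_j(R)$ arises by deleting terms from the expansion of $R^2$.

In particular, if $R$ is regular with values in $V$, then $Q[R]$ is regular, with a bound depending only on $Q$ and the bound of $R$.

The next lemma inverts the map $f\mapsto m$. The iteration is a polynomial version of that of Kakade, Kalai, Kanade, and Shamir (2011). For the related reconstruction of a polynomial threshold function from its low-order coefficients, see Diakonikolas and Kane (2018).

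**Lemma 4.** *For $0<\delta\le1$ there is $A=A(r,a,M,\delta)$ such that every model of order at most $r$ admits a regular map $R:V\to V$ with bound $A$ and*

$$\|R(m)-f\|_2\le\delta\quad\text{for all }\lambda\text{ satisfying (1)}.$$

*Proof.* Put $t=5\cdot3^rM$ and $c=e^{-t}/2$. For $K\ge e^t$, let $\psi(u)=\min(e^u,K)$. This function is bounded, nondecreasing and $K$-Lipschitz. Fix $1<b<\min(a,2)$. By (3),

$$\|m-P_V\psi(f)\|_2\le C\|(\lambda-K)_+\|_b\le C(M^aK^{b-a})^{1/b}\le c\delta/8\tag{9}$$

once $K=K(r,a,M,\delta)$ is large enough.

Let $g\in V$ with $\|g-f\|_2\le M$, so that $\|g\|_2\le2M$. The set $E$ of cells where $\max(|g|,|f|)>t$ has proportion at most $5M^2/t^2\le9^{-r}/4$. By the Cauchy–Schwarz inequality and (2),

$$\langle(g-f)^2\mathbf 1_E\rangle\le\tfrac12\,3^{-r}\|g-f\|_4^2\le\tfrac12\|g-f\|_2^2.$$

The slope of $\psi$ on $[-t,t]$ is at least $e^{-t}$. Hence

$$\langle(\psi(g)-\psi(f))(g-f)\rangle\ge c\|g-f\|_2^2.$$

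Set $\eta=c/K^2$. Expanding the square gives

$$\big\|g-f-\eta P_V(\psi(g)-\psi(f))\big\|_2^2\le(1-2\eta c+\eta^2K^2)\|g-f\|_2^2\le(1-\eta c/2)^2\|g-f\|_2^2.\tag{10}$$

Take $Q$ from Lemma 3 for this $\psi$, with $B=2M$ and accuracy $c\delta/8$. Define

$$g_0=0,\qquad g_{i+1}=g_i+\eta\,\big(m-P_VQ[g_i]\big).$$

If $\|g_i-f\|_2\le M$, then (9), (10) and the choice of $Q$ imply

$$\|g_{i+1}-f\|_2\le\Big(1-\frac{\eta c}2\Big)\|g_i-f\|_2+\frac{\eta c}2\cdot\frac\delta2.$$

By induction, $\|g_i-f\|_2\le M$ for all $i$, and

$$\|g_i-f\|_2\le\delta/2+(1-\eta c/2)^iM.$$

The right side is at most $\delta$ after a number of steps depending only on $r,a,M,\delta$. Each step preserves regularity, so this iterate is the required $R(m)$. □

*Proof of Theorem 1.* The set $\mathcal G$ of distributions on $[0,\infty)$ with mean at most one is weakly compact and contains $G_n$. The continuous functionals $\mathcal L_j(F)=\int e^{-ju}dF(u)$, $j\ge1$, separate its points. Hence there are $J$ and $\delta\in(0,1]$, depending only on $\varepsilon$, such that for $F,F'\in\mathcal G$

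$$\max_{j\le J}|\mathcal L_j(F)-\mathcal L_j(F')|\le6\delta\quad\Longrightarrow\quad\Pi(F,F')\le\varepsilon.\tag{11}$$

We have $\mathcal L_j(G_n)=\langle\psi_j(f)\rangle$, where $\psi_j(u)=\exp(-je^u)$ is bounded and 1-Lipschitz. Take $R$ from Lemma 4. Take $Q_j$ from Lemma 3 for $\psi_j$, with $B=M+1$ and accuracy $\delta$. Under (1),

$$\big|\langle Q_j[R(m)]\rangle-\mathcal L_j(G_n)\big|\le2\delta.$$

The maps $Q_j[R]$ are regular, with a bound depending only on $r,a,M,\varepsilon$. Let $T_j$ be the corresponding estimators from Lemma 1, and define

$$\widehat G_n\in\operatorname*{argmin}_{F\in\mathcal G}\ \max_{j\le J}|\mathcal L_j(F)-T_j|.$$

If $N\ge C\sqrt k$ with $C$ large, Chebyshev's inequality gives $\max_{j\le J}|T_j-\mathcal L_j(G_n)|\le3\delta$ with probability at least $1-\varepsilon$. On this event (11) applies to $\widehat G_n$ and $G_n$. This proves the second assertion.

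Now assume (L). By (2) and the Paley–Zygmund inequality, $f^2\ge\|f\|_2^2/2$ on a proportion at least $9^{-r}/4$ of the cells. By (L2), the distributions of $f$ over the cells are tight. Hence $\|f\|_2$ is bounded, and (1) holds for all $n$ with some $a$ and $M$.

Let $C_s$ be the constant for $a=1+1/s$, $M=s$ and $\varepsilon=1/s$. We may assume that $C_s$ increases to infinity. Use the estimator belonging to the largest $s$ with $C_s\le N/\sqrt k$. This $s$ tends to infinity, so the estimator is consistent under (L). □

The lower bounds use random tables through the following lemma.

**Lemma 5.** *Let $\lambda(n)$ be random and satisfy* (L1). *Suppose that $\mathbb P\{\|\lambda\|_2\le2\}\to1$ and that $\Pi(G_n,G)\to0$ in probability, where $G$ is nonrandom and $G(\{0\})=0$. Then every estimator consistent under* (L) *converges to $G$ in probability under the joint law of $\lambda$ and the data.*

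*Proof.* Choose $\varepsilon_n\to0$ so that the sets

$$A_n=\{\lambda:\ \log\lambda\in V,\ \|\lambda\|_2\le2,\ \Pi(G_n,G)\le\varepsilon_n\}$$

have probability tending to one. Every sequence $\lambda(n)\in A_n$ satisfies (L). Choosing a nearly least favourable element of each $A_n$ shows that consistency is uniform over $A_n$. □

*Proof of Theorem 2.* Let $\gamma=\mathcal N(0,k^{-1}I_k)$. For $\theta\in\mathbf R^k$ put

$$h_\theta=\sum_{S\in\mathcal E}\theta_S\chi_S,\qquad z_\theta=\langle e^{h_\theta-1/2}\rangle,\qquad\lambda_\theta=e^{h_\theta-1/2}/z_\theta.$$

Under $\gamma$, the field $h_\theta$ is Gaussian with covariance

$$\rho(x,x')=\frac1k\sum_{S\in\mathcal E}\chi_S(x)\chi_S(x').$$

Note that $|\rho|\le1$, $\rho(x,x)=1$, $\langle\rho(x,\cdot)\rangle=0$ and $\langle\rho(x,\cdot)^2\rangle=1/k$.

Fix a real $t$ and a function $s$ on $\Omega$. Under $\gamma$, the variable $\langle e^{s+th_\theta-t^2/2}\rangle$ has mean $\langle e^s\rangle$ and variance

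$$\frac1{n^2}\sum_{x,x'}e^{s(x)+s(x')}\big(e^{t^2\rho(x,x')}-1\big)\le\frac{C_t}k\langle e^{2s}\rangle.\tag{12}$$

To see the bound, use $e^{t^2\rho}-1\le t^2\rho+C_t\rho^2$. The linear term contributes $t^2k^{-1}\sum_{S\in\mathcal E}\langle e^s\chi_S\rangle^2$, to which Bessel's inequality applies. For the quadratic term use $2e^{s(x)+s(x')}\le e^{2s(x)}+e^{2s(x')}$.

With $s=0$, (12) shows that $\langle e^{th_\theta}\rangle\to e^{t^2/2}$ in probability for every $t$. Hence, in probability, $z_\theta\to1$, $\|\lambda_\theta\|_2^2\to e$ and $G_n\to G^*$, where $G^*$ is the law of $\exp(\zeta-1/2)$ with $\zeta$ standard normal. So Lemma 5 applies.

(i) Pass to a subsequence on which $N=O(\sqrt k)$. We compare two joint laws of $(\theta,X_1,\dots,X_N)$. Under $\mathbb P_1$, we draw $\theta\sim\gamma$ and then sample from $\lambda_\theta/n$. Under $\mathbb P_0$, the $X_i$ are independent and uniform, and

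$$\theta_S=\theta'_S+\frac1k\sum_{i=1}^N\chi_S(X_i),$$

where $\theta'\sim\gamma$ is independent of the $X_i$. Relative to the product of $\gamma$ and the uniform law, the densities of $\mathbb P_1$ and $\mathbb P_0$ are, respectively,

$$z_\theta^{-N}\exp\Big(\sum_ih_\theta(X_i)-\frac N2\Big),\qquad\exp\Big(\sum_ih_\theta(X_i)-\frac12\sum_{i,i'}\rho(X_i,X_{i'})\Big).$$

Therefore

$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{i<i'}\rho(X_i,X_{i'})-N\log z_\theta.\tag{13}$$

We show that (13) is bounded in $\mathbb P_0$-probability. The sum has mean zero and variance $\binom N2/k=O(1)$. Next, $h_\theta=h_{\theta'}+s$ with $s=\sum_i\rho(\cdot,X_i)$. For $t=1,2$, the listed properties of $\rho$ give

$$\mathbb E_0\langle e^{ts}\rangle\le(1+C/k)^N=1+O(N/k).$$

Also $\langle e^s\rangle\ge1$, because $\langle s\rangle=0$. By Markov's inequality, $\langle e^s\rangle=1+O_P(N/k)$ and $\langle e^{2s}\rangle=O_P(1)$. Applying (12) to $\theta'$ conditionally on the $X_i$, we obtain

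$$z_\theta=1+O_P(N/k+k^{-1/2})=1+O_P(k^{-1/2}).$$

Thus $N\log z_\theta=O_P(1)$, as required.

Consequently, events whose $\mathbb P_1$-probability tends to zero also have $\mathbb P_0$-probability tending to zero. By Lemma 5, a consistent estimator tends to $G^*$ under $\mathbb P_1$, and hence under $\mathbb P_0$. But under $\mathbb P_0$ the data come from $\lambda\equiv1$, which satisfies (L) with $G=\delta_1\ne G^*$. This is a contradiction.

(ii) Condition $\gamma$ on the event $\lambda_\theta\in A_n$, with $A_n$ as in the proof of Lemma 5. On this event, the Kullback–Leibler divergence of one observation from the uniform law is at most $\log\langle\lambda_\theta^2\rangle\le\log4$. So the mutual information between $\theta$ and the data is at most $N\log4=o(k)$.

For large $n$, every ball of radius $1/2$ has prior mass at most $2\,\mathbb P\{\chi^2_k\le k/4\}\le e^{-ck}$, where $c>0$. By Fano's inequality, the prior average of $\mathbb P\{|\hat\theta-\theta|\le1/2\}$ is at most $(N\log4+\log2)/(ck)\to0$. For each $n$, choose a parameter in the conditioning event that does no better than this average. □

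The last proof uses priors with matching moments, as in Lepski *et al.* (1999) and Wu and Yang (2019).

*Proof of Theorem 3.* Put $L=2^{r-1}$ and $D=d-r+1$. For some $c>0$ and all large $n$,

$$L\le D^c,\qquad N/L\le L^{-\delta}\sqrt{D+1}.\tag{14}$$

Fix an integer $q>\max(1/\delta,2c)$. Let $H$ put mass $2^{1-q}\binom qj$ at $j/q$ for each even $j\in\{0,\dots,q\}$, and let $H'$ do the same for odd $j$. These are distinct distributions on $[0,1]$ whose moments of orders below $q$ agree.

The first $r-1$ coordinates split $\Omega$ into $L$ blocks. On block $\ell$ set

$$\lambda(x)=\prod_{i=1}^D\Big(1+\xi_{\ell i}\sqrt{v_\ell/D}\;x_{r-1+i}\Big),$$

where $v_\ell\sim H$, the $\xi_{\ell i}$ are fair signs, and all these variables are independent. On each block, $\log\lambda$ is affine in the last $D$ coordinates, so (L1) holds. Each block has probability $1/L$, and $\|\lambda\|_2^2\le e$.

Let $F_v$ be the law of $\exp(\sqrt v\,\zeta-v/2)$. By the central limit theorem, the distribution of $\lambda$ over block $\ell$ approaches $F_{v_\ell}$, uniformly in $v_\ell$ and the signs. Since $L\to\infty$, it follows that $G_n\to G_H:=\int F_v\,dH(v)$ in probability. The same construction with $H'$ gives $G_{H'}$. The two limits differ, because

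$$\int u^t\,dG_H(u)=\int e^{t(t-1)v/2}\,dH(v)$$

determines $H$. By Lemma 5, it remains to show that the two marginal laws of the data merge in total variation.

The block labels of the observations have the same law in both cases. Given the labels, the data in different blocks are independent. Consider a block with $b$ observations. Let $\Lambda_v$ be their density relative to the uniform law, given $v_\ell=v$ and averaged over the signs. With $w=\sqrt{vv'}$, the uniform expectation of $\Lambda_v\Lambda_{v'}$ equals

$$\Big[\frac{(1+w/D)^b+(1-w/D)^b}2\Big]^D=\Big[\sum_j\binom b{2j}\frac{(vv')^j}{D^{2j}}\Big]^D=\sum_jc_j(vv')^j.$$

Since $\binom b{2j}\le(b^2/2)^j/j!$, we have $0\le c_j\le(b^2/(2D))^j/j!$. Hence, if $b^2\le D$,

$$\Big\|\int\Lambda_v\,d(H-H')(v)\Big\|_2^2=\sum_{j\ge q}c_j\Big(\int v^j\,d(H-H')(v)\Big)^2\le(b^2/D)^q.$$

The total variation distance for this block is thus at most $(b/\sqrt D)^q$. The same bound is trivial if $b^2>D$.

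Each block count is $Binomial(N,1/L)$, so its $q$th moment is at most $C_q(1+N/L)^q$. Summing over the blocks and using (14), we bound the total variation distance for the whole sample by

$$C_qL\Big(\frac{1+N/L}{\sqrt D}\Big)^q\le C_qL\big(L^{-1/(2c)}+2L^{-\delta}\big)^q\to0.$$

□
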